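# A short uniqueness proof for positive constrained viscosity solutions under robustified dynamic Orlicz risk

Claude

*Autonomous unpublished manuscript*

**Abstract** The robustified dynamic Orlicz risk of a jump-driven system leads to a Hamilton–Jacobi–Bellman (HJB) equation with a nonlinear and nonlocal discount. Yoshioka, Tsujimura, Aranishi, and Tanaka showed that this equation has at most one positive continuous constrained viscosity solution on a square, for Lipschitz dynamics that preserve the square and a positive discount rate. We give a short, self-contained proof of this result and of the underlying comparison principle, with no additional assumption. The subsolution is evaluated at a convex combination of two points of the square. The auxiliary function is then continuous up to the limiting value of its only parameter, and compactness replaces the usual penalization estimates. We also give an elementary proof that their finite difference scheme has a solution within the stated bounds, and that at most one solution has all its values at or above the truncation level of the scheme. An explicit example shows that discrete uniqueness can fail without this restriction.

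**Keywords** Dynamic Orlicz risk; Constrained viscosity solution; Comparison principle; Finite difference method

## 1. Introduction

### 1.1 Problem background

A manager of an aquatic environment faces both rare damaging events and imperfect knowledge of their frequency. Dynamic robust Orlicz premia [2] evaluate the two within one criterion. Yoshioka et al. [1] used this criterion for macrophyte harvesting and obtained a Hamilton–Jacobi–Bellman (HJB) equation whose discount rate depends nonlocally on the unknown. Harvesting policies are read off from the solution, so its uniqueness is essential. This uniqueness is the main theorem on the equation, Proposition 3 of [1]. Proposition 4 of [1] is its discrete counterpart.

Uniqueness of viscosity solutions is usually proved by doubling the variables [3]. Under a state constraint, the subsolution inequality is available only inside the domain, and one of the doubled points must be kept away from the boundary. Soner [4] achieved this by shifting the penalty along an interior cone. Constrained solutions of nonlocal equations also arise in insurance mathematics [5].

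The proof in [1] is of Soner's type. It separates interior and boundary maxima, and refers to [3] for the former. For the latter, it introduces a field of cones and a localized auxiliary function with two parameters, takes the asymptotics of the maximizers from earlier work, and passes to two successive limits.

On star-shaped domains, the cones can be replaced by a dilation, an idea that goes back to Capuzzo-Dolcetta and Lions [6]. Theorem 2.3 of [7] and Theorem A.3 of [8] are proved in this way for local equations with coercive Hamiltonians. These are the shortest related arguments known to us, and the closest to ours. They rescale the solution and its equation, double the variables with a singular penalty, and then estimate the distance between the maximizers. A general framework for integro-differential equations on domains with corners, based on couplings and Lyapunov functions, is given in [9].

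### 1.2 Objectives and contributions

This study aims to prove Proposition 3 of [1], at full strength, directly from the definition of a viscosity solution. We retain the classical ideas of doubling and of contracting the domain [3,4,6], but maximize over different variables. One of the doubled points is written as

$$x=(1-t)y+tq,$$

where $y$ and $q$ range independently over the closed square. The penalty acts only on $q$ and does not depend on $t$.

With this choice, one may set $t=0$ in the auxiliary function and read off the limit of the maximizers. Convexity then places $x$ inside the square, and $|x-y|=O(t)$ holds by definition. The proof therefore needs no case distinction, cone field, localization term, rescaled equation, or penalization estimate. It takes one limit and invokes no result from the theory of viscosity solutions.

For completeness, we also revisit Proposition 4 of [1]. Its existence assertion and bounds are proved in full. Its uniqueness assertion is false without a restriction, because of a truncation in the scheme. We prove uniqueness among solutions for which the truncation is inactive, and give a condition under which every nonnegative solution has this property.

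Section 2 recalls the equation, and Section 3 states the results. Section 4 applies the scheme to an example with two solutions, and Section 5 concludes. All proofs of Propositions are in Appendix A.

## 2. Mathematical model

### 2.1 Target system

The state $x=(x_1,x_2)$ consists of two populations and lies in the closure $\bar\Omega$ of $\Omega=(0,K)^2$, where $K>0$. Between jumps, it moves with velocity $a(x)$. At rate $\lambda_N>0$, a disturbance sends it to $x+zb(x)$, where $z$ has a compactly supported probability density $P$. At rate $\lambda_Z>0$, the manager selects $u\in C\times C$, with $C$ nonempty and compact, and sends it to $x+c(x,u)$.

The disutility is $f\ge0$ and the intervention cost is $g\ge0$. The constants $\delta>0$, $p\ge1$, and $\psi>0$ describe discounting, risk aversion, and uncertainty aversion, respectively.

***Assumption 1***

1. *The drift $a:\bar\Omega\to\mathbb R^2$ is Lipschitz continuous with a constant $L$.*
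2. *The functions $b$, $c$, and $f$ are continuous, and $g$ is bounded.*
3. *The points $x+zb(x)$ and $x+c(x,u)$ belong to $\bar\Omega$ for all $x\in\bar\Omega$, $z\in\operatorname{Supp}P$, and $u\in C\times C$.*

***Remark 1*** All three items are part of the setting of [1]. Item 3 is needed there, as here, for the equation to make sense for a function defined on $\bar\Omega$. The sign conditions on the drift and the Lipschitz continuity of $b$ and $c$ imposed in [1] are not needed for Proposition 1 below.

### 2.2 HJB equation

For $s>0$ and $r\in\mathbb R$, set

$$\rho(s,r):=\frac{s}{\psi}\left(e^{\psi r/s}-1\right)=\int_0^r e^{\psi\tau/s}\,\mathrm d\tau. \tag{1}$$

For a positive continuous function $F$ on $\bar\Omega$, collect the jump terms as

$$
\begin{aligned}
J[F](x):={}&\lambda_Z\inf_{u\in C\times C}\left\{F(x+c(x,u))-F(x)+g^p(u)\right\}\\
&+\lambda_N\int\rho\big(F(x),\,F(x+zb(x))-F(x)\big)P(z)\,\mathrm dz .
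\end{aligned}\tag{2}
$$

The second line is the term written as $-\hat\delta(F)F$ in [1]. Hence, Eq. (34) of [1] reads

$$\delta F=a\cdot\nabla F+J[F]+f^p. \tag{3}$$

## 3. Mathematical analysis and numerical discretization

### 3.1 Viscosity property

The following is Definition 1 of [1] in the present notation.

***Definition 1*** *Let $F$ be positive and continuous on $\bar\Omega$.*

*(a) It is a supersolution if, whenever $\varphi\in C^1(\bar\Omega)$ and $F-\varphi$ attains its minimum over $\bar\Omega$ at $x\in\bar\Omega$,*

$$\delta F(x)\ge a(x)\cdot\nabla\varphi(x)+J[F](x)+f^p(x). \tag{4}$$

*(b) It is a subsolution if, whenever $\varphi\in C^1(\bar\Omega)$ and $F-\varphi$ attains its maximum over $\bar\Omega$ at $x\in\Omega$,*

$$\delta F(x)\le a(x)\cdot\nabla\varphi(x)+J[F](x)+f^p(x). \tag{5}$$

*(c) It is a viscosity solution if both (a) and (b) hold.*

Local extrema relative to $\bar\Omega$ may be used in this definition. Indeed, adding a suitable multiple of $|\cdot-x|^2$ to $\varphi$ makes a local extremum global and leaves $\nabla\varphi(x)$ unchanged.

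Our main result contains Proposition 3 of [1].

***Proposition 1*** *Under Assumption 1, every subsolution $U$ and every supersolution $W$ of (3) satisfy $U\le W$ on $\bar\Omega$. In particular, any two viscosity solutions coincide.*

***Remark 2*** The same proof applies to any nonempty bounded convex open set $\Omega\subset\mathbb R^d$. It also applies to any continuous $\rho$ that is nonincreasing in $s$ and nondecreasing in $r$. An example is

$$\rho(s,r)=\sup_{\phi>0}\left\{\phi r-sD(\phi)/\psi\right\},$$

where $D:(0,\infty)\to[0,\infty)$ satisfies $D(\phi)/\phi\to\infty$ as $\phi\to\infty$. This $\rho$ is finite and convex on $(0,\infty)\times\mathbb R$, and hence continuous. Uniqueness thus persists when the Kullback–Leibler divergence, which gives (1), is replaced by the divergence generated by such a $D$.

### 3.2 Numerical discretization

#### 3.2.1 Finite difference method

As in Section 3.3 of [1], let $I$ be the vertex set of a uniform grid on $[0,\bar X_1]\times[0,\bar X_2]$ with mesh sizes $h_1,h_2$. The drift does not point out of this rectangle, and the jumps preserve it. Moreover, $c_i(x,u)=-\min\{x_i,u_i\}$, the control $u$ ranges over $I$, and $g(0,0)=0$.

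For $n,k\in I$, set $w_{nk}=|a_i(n)|/h_i$ if $k$ is the neighbor of $n$ along the $i$th axis in the direction of $a_i(n)$, and set $w_{nk}=0$ otherwise. Let $z_m$ be finitely many quadrature points with weights $p_m\ge0$. Let $\hat F_{n,m}$ be the bilinear interpolation of $F=(F_n)_{n\in I}$ at $n+z_mb(n)$, which is a convex combination of entries of $F$.

To avoid division by zero, [1] fixes a small $\varepsilon>0$ and replaces $\rho$ by

$$\rho_\varepsilon(s,r):=\frac{s}{\psi}\left(\exp\left(\frac{\psi r}{\max\{s,\varepsilon\}}\right)-1\right). \tag{6}$$

The scheme is

$$G_n(F)=f^p(n),\qquad n\in I, \tag{7}$$

where

$$
\begin{aligned}
G_n(F):={}&\delta F_n-\sum_k w_{nk}(F_k-F_n)-\lambda_Z\min_{u\in I}\left\{F_{n+c(n,u)}-F_n+g^p(u)\right\}\\
&-\lambda_N\sum_m p_m\,\rho_\varepsilon\big(F_n,\hat F_{n,m}-F_n\big).
\end{aligned}\tag{8}
$$

***Remark 3*** These are Eqs. (63)–(64) of [1]. The display (64) there also shows an undefined prefactor and a second copy of $\lambda_ZF_n$. Neither arises from the term-by-term discretization (53)–(57) of [1], and we treat them as misprints.

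#### 3.2.2 Discussion on discretization

Proposition 4 of [1] asserts that (7) has exactly one solution such that

$$\min_I f^p\le\delta F_n\le\max_I f^p,\qquad n\in I. \tag{9}$$

Its proof passes through an auxiliary scheme and a fixed-point theorem of Oberman [10]. We work with (7) itself, using a finite-dimensional form of Perron's method (cf. [11]) and the usual discrete maximum principle (e.g., [10]).

***Proposition 2*** *The following hold in the setting of Section 3.2.1.*

*(a) The scheme (7) has a solution satisfying (9).*

*(b) At most one solution satisfies $F_n\ge\varepsilon$ for all $n$. In particular, exactly one solution satisfies (9) if $\min_I f^p\ge\delta\varepsilon$.*

*(c) Suppose that every vertex $n$ admits a path $n=n_0,\dots,n_l$, with $l\ge0$, such that all $w_{n_jn_{j+1}}>0$ and $f(n_l)>0$. Then there is $\varepsilon_0>0$, depending on the grid and the coefficients, such that (7) has exactly one nonnegative solution for each $\varepsilon\in(0,\varepsilon_0]$.*

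## 4. Application

We apply the scheme to a small example, which shows that (9) and strict positivity together do not imply uniqueness. Let $\varepsilon>0$ be arbitrary, and set $\eta=\varepsilon/8$. On $[0,2]^2$, take $h_1=h_2=1$ and

$$p=\delta=1,\qquad \psi=\lambda_N=16\ln2,\qquad g(u)=\varepsilon(u_1+u_2),$$

$$a_2(x)=-x_2,\qquad b(x)=\big(\min\{1,2-x_1\},\,0\big).$$

The rate $\lambda_Z>0$ is arbitrary. Let $P$ be uniform on $[0,1]$, with the single quadrature point $z_1=1/2$ and weight $p_1=1$. The functions $a_1$ and $f$ depend only on $x_1$ and linearly interpolate the values in **Table 1**. These coefficients satisfy Assumption 1 of [1] on the square.

**Table 1.** Coefficients and two solutions of (7).

| $x_1$ | 0 | 1 | 2 |
|---|---|---|---|
| $a_1$ | 0 | −12 | −3 |
| $f/\eta$ | 0 | 0 | 14 |
| First solution, $F/\eta$ | 1 | 2 | 5 |
| Second solution, $F/\eta$ | 5 | 6 | 8 |

Consider $F_{(i,j)}=\eta v_i$ with $0\le v_i\le8$. Every maximum in (6) then equals $\varepsilon$. The minimum in (8) is zero, because each nonzero control costs at least $\varepsilon$. Thus, (7) reduces to

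$$
\begin{aligned}
v_0\left(2-2^{v_1-v_0}\right)&=0,\\
v_1\left(2-2^{v_2-v_1}\right)+12(v_1-v_0)&=0,\\
v_2+3(v_2-v_1)&=14.
\end{aligned}\tag{10}
$$

Both $(1,2,5)$ and $(5,6,8)$ solve (10), and both resulting grid functions are positive and satisfy (9).

The obstruction is that $\rho_\varepsilon(s,r)$, unlike $\rho(s,r)$, increases with $s$ when $0<s<\varepsilon$ and $r>0$. The example concerns only values at or below the truncation level, and it does not indicate an error in the computations reported in [1].

## 5. Conclusions

Uniqueness of positive continuous constrained viscosity solutions was proved under Assumption 1, which covers the setting of [1]. Writing one of the doubled points as a convex combination reduced the boundary analysis and the penalization estimates to a single compactness argument.

For the finite difference scheme, existence and the bounds were proved without further conditions. Uniqueness was proved when the truncation is inactive, and was shown to be false in general. The existence of a positive viscosity solution and the convergence of the scheme were not addressed.

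## Appendix A: Proofs of Propositions

***Proof of Proposition 1***

Suppose that $M:=\max_{\bar\Omega}(U-W)>0$, and fix a point $o\in\Omega$. For $t\in[0,1]$ and $y,q\in\bar\Omega$, set

$$\Theta_t(y,q):=U\big((1-t)y+tq\big)-W(y)-\tfrac12|q-o|^2. \tag{11}$$

**Step 1: Maximizers.** Let $(y_t,q_t)$ maximize $\Theta_t$ over $\bar\Omega\times\bar\Omega$, and set $x_t:=(1-t)y_t+tq_t$. Along some sequence $t\downarrow0$, the maximizers converge to a point $(y^*,q^*)$. Since (11) is continuous in $(t,y,q)$, this point maximizes

$$\Theta_0(y,q)=(U-W)(y)-\tfrac12|q-o|^2.$$

Therefore, $(U-W)(y^*)=M$ and $q^*=o$. For small $t$ in the sequence, we have $q_t\in\Omega$, and hence $x_t\in\Omega$ by convexity.

**Step 2: Viscosity inequalities.** Fix such a $t$, and set $q(x,y):=(x-(1-t)y)/t$. This point stays in $\Omega$ for $(x,y)$ near $(x_t,y_t)$. Hence,

$$U(x)-W(y)-\tfrac12|q(x,y)-o|^2=\Theta_t\big(y,q(x,y)\big)$$

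has a local maximum at $(x_t,y_t)$ relative to $\bar\Omega\times\bar\Omega$. Freezing $y$ gives a test function for $U$ at $x_t$ with gradient $(q_t-o)/t$. Freezing $x$ gives one for $W$ at $y_t$ with gradient $(1-t)(q_t-o)/t$. Subtracting (4) from (5) yields

$$
\begin{aligned}
\delta\big(U(x_t)-W(y_t)\big)\le{}&(q_t-o)\cdot\left(\frac{a(x_t)-a(y_t)}{t}+a(y_t)\right)\\
&+J[U](x_t)-J[W](y_t)+f^p(x_t)-f^p(y_t).
\end{aligned}\tag{12}
$$

Since $x_t-y_t=t(q_t-y_t)$, the large parenthesis has norm at most $L\operatorname{diam}\Omega+\max|a|$, whereas $q_t-o\to0$. The functions $J[U]$ and $J[W]$ are continuous, because the expression in braces and the $\rho$-term in (2) are continuous in $x$, uniformly in $u$ and $z$. As $x_t,y_t\to y^*$, we obtain

$$\delta M\le J[U](y^*)-J[W](y^*). \tag{13}$$

**Step 3: Jump terms.** Since $U-W$ has a positive maximum at $y^*$,

$$U(y^*)>W(y^*)\quad\text{and}\quad U(\xi)-U(y^*)\le W(\xi)-W(y^*)\quad\text{for all }\xi\in\bar\Omega. \tag{14}$$

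The integral in (1) increases with $r$. It is nonincreasing in $s$, because increasing $s$ lowers the integrand for $\tau>0$ and raises it for $\tau<0$, where the orientation is reversed. (This monotonicity was also observed in [1].) Thus, (14) makes each term of $J[U](y^*)$ no larger than the corresponding term of $J[W](y^*)$. Now (13) gives $\delta M\le0$, a contradiction.

Hence $U\le W$. For two viscosity solutions, this inequality holds in both directions. □

***Proof of Proposition 2***

(a) On nonnegative grid functions, $G_n$ is continuous and is nonincreasing in each $F_k$ with $k\ne n$. Moreover, $G_n(s\mathbf 1)=\delta s$ for every constant $s\ge0$, because $\min g=0$. Set $\alpha=\min_I f^p/\delta$ and $\beta=\max_I f^p/\delta$. The set

$$S:=\left\{F\in[\alpha,\beta]^I:\ G_n(F)\le f^p(n)\text{ for all }n\right\}$$

is compact and contains $\alpha\mathbf 1$. Choose $F\in S$ maximizing $\sum_nF_n$, and suppose that $G_n(F)<f^p(n)$ for some $n$.

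Then $F_n<\beta$, since $F_n=\beta$ would give $G_n(F)\ge G_n(\beta\mathbf 1)=\delta\beta\ge f^p(n)$. A small increase of $F_n$ preserves the $n$th inequality by continuity, and the others by monotonicity. This contradicts maximality. Hence $F$ solves (7), and it satisfies (9).

(b) Let $U$ and $W$ be solutions with all entries at least $\varepsilon$, so that $\rho_\varepsilon=\rho$ in (8). If $U-W$ has a positive maximum at $n$, then $U_n>W_n$ and $U_k-U_n\le W_k-W_n$ for all $k$. The latter inequality also holds for the interpolated values. The monotonicity of $\rho$ gives

$$0=G_n(U)-G_n(W)\ge\delta(U_n-W_n)>0,$$

which is impossible. By symmetry, $U=W$. If $\min_If^p\ge\delta\varepsilon$, then (9) implies $F_n\ge\varepsilon$ for all $n$, and (a) supplies existence.

(c) Let $F$ be a nonnegative solution. We have $\rho_\varepsilon(s,r)\ge-s/\psi$ for $s\ge0$, and the minimum in (8) is at least $-F_n$. Therefore,

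$$\Lambda F_n\ge f^p(n)+\sum_kw_{nk}F_k,\qquad \Lambda:=\delta+\lambda_Z+\frac{\lambda_N}{\psi}\sum_mp_m+\max_{n'}\sum_kw_{n'k}. \tag{15}$$

Fix one path for each $n$. Iterating (15) along it gives

$$F_n\ge\Lambda^{-l-1}f^p(n_l)\prod_{j=0}^{l-1}w_{n_jn_{j+1}}>0.$$

These finitely many lower bounds depend on neither $F$ nor $\varepsilon$. Let $\varepsilon_0$ be their minimum. For $\varepsilon\le\varepsilon_0$, existence follows from (a) and uniqueness from (b). □
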